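\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Consistency problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}
\def\B{\mathbb B}\def\W{\mathbb W}\def\F{\mathcal F}\def\d{\mathrm d}
\def\eps{\varepsilon}\def\TV{d_{\mathrm{TV}}}\def\Hel{d_{\mathrm H}}
\def\Eu{\mathrm{Eu}}\def\Var{\mathrm{Var}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Schr\"odinger bridges with and without jumps\\ for high-frequency time series generation}
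\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Schr\"odinger bridge generators for time series can be built on a Brownian reference or, as proposed by De Marco, Pham and Zanni \cite{DPZ}, on a jump--diffusion. Both bridges reproduce the law of the observations exactly, which leaves open whether the jumps are useful. We prove that they are, once the bridge is simulated by its Euler scheme. The data come from a path-dependent jump--diffusion with constant volatility $\sigma$, observed at $N$ dates on a fixed horizon. The scheme uses the exact coefficients and $K$ steps per date.

With the jump reference, $K=1$ suffices. Under a finite entropy condition alone, the scheme converges in total variation to the law of the continuous-time process, jump times included. With a Brownian reference, under bounds on the characteristics of the data, all jumps disappear when $K=o(\ln N)$, however the steps are placed, and this order is sharp. On uniform grids the threshold is $K\asymp N$. If $K/N\to\kappa$, the scheme converges to a different jump--diffusion, in which the intensity of jumps of size $z$ is multiplied by $\theta(|\sigma^{-1}z|^2/\kappa)$. The function $\theta$ is universal, takes values in $(0,1)$, and satisfies $\theta(a)\sim2/a$ at infinity.
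\end{abstract}

\section{Introduction}

\paragraph{Jumps in generative models.} Several recent generative models replace Brownian noise by a L\'evy process \cite{Yoon,SSD,Baule}. The hope is that discontinuous dynamics will reach tails and isolated modes in fewer steps. The evidence for this in those works is experimental. A theorem in this direction is known for a different task, proximal sampling from a heavy-tailed density, where stable noise provably outperforms Gaussian noise \cite{He}.

\paragraph{Schr\"odinger bridges for time series.} Hamdouche, Henry-Labord\`ere and Pham \cite{HHP} generate a time series by simulating the process closest to Brownian motion, in relative entropy, among those with the prescribed law at the observation dates. De Marco, Pham and Zanni \cite{DPZ} add a compound Poisson term to the reference and report a much better reproduction of abrupt moves. Their main theorem cannot account for this gain, since it gives the same law at the observation dates for every reference. They note that the choice of reference is immaterial in theory and important in practice. They also list as a limitation that their model is not designed to reproduce jump times.

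The reference can only matter through the approximations made when the bridge is implemented. We study time discretization. We take the drift and intensity to be exact, so the failures found below are not caused by a lack of training data.

\paragraph{Discretization of bridges and diffusion samplers.} For a fixed set of dates and a Brownian reference, Sheng, Song and Sun \cite{SSS} prove convergence of a regularized Euler scheme, and Mazhar and Pham \cite{MP} analyze the kernel estimator of the drift. Error bounds for a single date are given in \cite{KN,Sun}, and entropy bounds for the related stochastic localization samplers in \cite{BDDD,RP}. These results give upper bounds on the error. High-frequency data pose a different problem: each interval contains a jump with probability of order $1/N$, and this probability must be reproduced with small \emph{relative} error. Distortions of mixture weights under coarse time grids have been observed numerically in \cite{DMWC}. To our knowledge, neither a limit law for this distortion nor a separation between the two time series bridges was known.

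\paragraph{Contributions and organization of the paper.} Let $N$ be the number of dates and $K$ the number of Euler steps between two dates. We obtain three results, in every dimension and without Markov or continuity assumptions on the coefficients.
\begin{itemize}
\item First, the scheme with jumps converges in total variation on path space for every $K\ge1$, whenever the data law has finite entropy relative to the reference (Theorem \ref{thm:jump}). In particular it recovers the joint law of the jump times and sizes.
\item Second, the Brownian scheme produces a macroscopic increment with probability $O(\sqrt{K/\ln N})$, for every constant reference volatility and every time grid (Theorem \ref{thm:loss}). For L\'evy data, $K\gg\ln N$ well-placed steps suffice (Proposition \ref{prop:sharp}).
\item Third, on the uniform grids used in \cite{HHP,DPZ}, the Brownian scheme is consistent if and only if $K/N\to\infty$. At the critical scale we identify its limit as a universal thinning of the jumps (Theorem \ref{thm:thin}).
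\end{itemize}
For a Merton process, for example, the total number of steps is thus $N$ with jumps. Without jumps, the threshold is $N\ln N$ on the best grid and $N^2$ on the uniform grid.

The mechanism is the following. The prior odds of a jump in a given interval are of order $1/N$. Along a Brownian bridge heading for a jump $z$, the log-odds grow at rate $N^2|\sigma^{-1}z|^2/2$. The bridge therefore decides whether to jump in an initial layer of length of order $\ln N/N^2$, and the scheme must resolve this layer. We analyze it with mixture likelihood ratios and renewal theory, two tools borrowed from sequential analysis \cite{RS,Sieg}.

Section \ref{sec:setting} defines the schemes. Sections \ref{sec:jump}, \ref{sec:any} and \ref{sec:unif} prove the three results in turn. Appendix \ref{app:hel} recalls two Hellinger inequalities, and Appendix \ref{app:data} proves two lemmas on the data law.

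\section{Setting and problem formulation}\label{sec:setting}

Let $X$ be the canonical process on $D([0,1];\R^d)$, with filtration $(\F_t)$. Under the reference law $\P^0$, it is the sum of $\sigma W$ and an independent compound Poisson process with rate $\lambda^0>0$ and jump law $\nu^0$. Here $W$ is a Brownian motion, $\sigma$ is invertible and $\nu^0(\{0\})=0$. The data have law $\P$, and $H$ denotes relative entropy.

\begin{assumption}\label{A1}
$H(\P|\P^0)<\infty$.
\end{assumption}

We use Girsanov's theorem in the following form \cite{Leo,JS}. A law $\P'$ with $H(\P'|\P^0)<\infty$ has a drift $b_t$ and a jump compensator $\lambda_t(z)\nu^0(\d z)\d t$. We call $(b,\lambda)$ its characteristics. If $\Q\ll\P^0$ has predictable characteristics $(\beta,\gamma)$ that are constant between the points of a finite time grid, then
\begin{equation}\label{girs}
H(\P'|\Q)=\E^{\P'}\!\int_0^1\mathsf c(b_t,\lambda_t;\beta_t,\gamma_t)\,\d t,\qquad
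\mathsf c=\frac12|\sigma^{-1}(b-\beta)|^2+\int\Big(\lambda\ln\frac\lambda\gamma-\lambda+\gamma\Big)\d\nu^0 .
\end{equation}
From now on $(b,\lambda)$ are the characteristics of $\P$. Assumption \ref{A1} is always in force. The next two are used only for the Brownian scheme. The letters $c,C$ denote positive constants independent of $N$.

\begin{assumption}\label{A2}
$|b|\le M$ and $\lambda\le M$ for a constant $M$, and $\nu^0$ has a density bounded by $Ce^{-c|z|}$.
\end{assumption}

\begin{assumption}\label{A3}
For $z$ in a fixed neighborhood of the origin, $\lambda_t(z)$ and the density of $\nu^0$ are bounded below by a positive constant.
\end{assumption}

The Merton and Kou models satisfy all three assumptions, with $\nu^0$ their jump law.

Put $\eps=1/N$, $L=\ln N$ and $t_i=i\eps$. For a path law $\Q$, let $[\Q]_N$ be the law of $(X_{t_1},\dots,X_{t_N})$. Let $\rho_i$ be the conditional law under $\P$ of $X_{t_{i+1}}-X_{t_i}$ given $X_{t_1},\dots,X_{t_i}$. The Schr\"odinger bridge $\P^*_N$ of \cite{DPZ} is defined by
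\[
\frac{\d\P^*_N}{\d\P^0}=\frac{\d[\P]_N}{\d[\P^0]_N}(X_{t_1},\dots,X_{t_N}).
\]
Let $f_r$ be the density of $X_r$ under $\P^0$. For $t\in[t_i,t_{i+1})$ and $x=X_t-X_{t_i}$, the drift and intensity used to simulate the bridge are
\begin{equation}\label{coef}
\alpha^*_t=\sigma\sigma^\top\frac{\nabla_x\Phi_i(t,x)}{\Phi_i(t,x)},\qquad
\lambda^*_t(z)=\lambda^0\frac{\Phi_i(t,x+z)}{\Phi_i(t,x)},\qquad
\Phi_i(t,x)=\int\frac{f_{t_{i+1}-t}(\xi-x)}{f_\eps(\xi)}\rho_i(\d\xi),
\end{equation}
with the gradient taken under the integral \cite[Section 4]{DPZ}.

A \emph{subgrid} is a deterministic partition of each $[t_i,t_{i+1}]$ into $K=K_N$ steps. The Euler scheme freezes \eqref{coef} at the start of each step and runs the corresponding L\'evy process until the end of the step. This is Algorithm 1 of \cite{DPZ} with exact coefficients, the jumps being placed uniformly within the step. Where \eqref{coef} is undefined or gives an infinite jump rate, we use $(0,\lambda^0)$. The law of the scheme is denoted by $\Q^{\rm J}_N$.

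Taking $\lambda^0=0$ in the definition of $f$ and in \eqref{coef} gives the Brownian scheme of \cite{HHP}, whose law is denoted by $\Q^{\rm B}_N$. Its reference volatility is $\sigma$ unless stated otherwise.

\begin{problem}
For which subgrids do $[\Q^{\rm J}_N]_N$ and $[\Q^{\rm B}_N]_N$ approach $[\P]_N$ as $N\to\infty$, and what is generated when they do not?
\end{problem}

We write $\|\cdot\|$ for the total variation norm, $\TV(P,Q)=\frac12\|P-Q\|$ and $\Hel^2(P,Q)=\int(\sqrt{\d P}-\sqrt{\d Q})^2$. Recall that $\TV\le\Hel$ and $\Hel^2\le\min(2\TV,H)$. Recall also the entropy inequality $\E^PF\le H(P|Q)+\ln\E^Qe^F$. The density of $\mathcal N(0,tI_d)$ is $g_t$, the letter $G$ stands for a standard Gaussian variable, and $\Var$ is the trace of the covariance.

\section{Convergence of the Euler scheme with jumps}\label{sec:jump}

Call a sequence of laws $\tilde\P_N$ \emph{elementary} if the characteristics $(\beta_i,\gamma_i)$ of $\tilde\P_N$ on $(t_i,t_{i+1}]$ are functions of $X_{t_1},\dots,X_{t_i}$ with values in a finite set independent of $N$, each function $\gamma_i(\cdot)$ being bounded above and away from zero. The next lemma is proved in Appendix \ref{app:data}.

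\begin{lemma}\label{lem:approx}
For every $\eta>0$ there is an elementary sequence with $\limsup_NH(\P|\tilde\P_N)\le\eta$. Under Assumption \ref{A2}, one can take $\gamma_i\le M$.
\end{lemma}

\begin{theorem}\label{thm:jump}
Under Assumption \ref{A1}, for every sequence of subgrids, including $K_N=1$,
\[
\TV(\Q^{\rm J}_N,\P)\longrightarrow0\qquad\text{on }D([0,1];\R^d).
\]
\end{theorem}

\begin{proof}
\textit{Step 1: the exact bridge.} Since $\P^0$ has no fixed jump time, a bounded continuous function of finitely many values of $X$ is an $L^1(\P^0)$ limit of functions of $(X_{t_1},\dots,X_{t_N})$. Such functions are dense. Hence conditional expectations given $(X_{t_1},\dots,X_{t_N})$ converge strongly to the identity of $L^1(\P^0)$. Applied to $\d\P/\d\P^0$, this gives $\TV(\P^*_N,\P)\to0$. By Jensen's inequality, $H(\P^*_N|\P^0)\le H(\P|\P^0)$.

\textit{Step 2: the Euler scheme is an entropic projection.} Let $s\in[t_i,t_{i+1})$ be a subgrid point and $r=t_{i+1}-s$. Gaussian differentiation and Mecke's formula give
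\[
\E^{\P^0}[\sigma W_r\,|\,X_r=y]=-r\sigma\sigma^\top\nabla\ln f_r(y),\qquad
\E^{\P^0}[\mathsf N_r(\d z)\,|\,X_r=y]=r\lambda^0\frac{f_r(y-z)}{f_r(y)}\nu^0(\d z),
\]
where $\mathsf N_r$ counts the jumps up to time $r$. By Bayes' formula, $r\alpha^*_s$ and $r\lambda^*_s\nu^0$ are therefore the $\P^*_N$-conditional means, given $\F_s$, of the increment of the continuous part of $X$ and of the jump measure over $(s,t_{i+1}]$. These variables are integrable by the entropy inequality.

Given $\F_s$, the process on $[s,t_{i+1}]$ is a mixture of L\'evy bridges, so it has exchangeable increments. The conditional means over $(s,t]$ are thus $(t-s)\alpha^*_s$ and $(t-s)\lambda^*_s\nu^0$. In other words, the frozen coefficients are the conditional expectations given $\F_s$ of the characteristics of $\P^*_N$ at almost every $t\in(s,t_{i+1})$. This is the classical martingale property of F\"ollmer drifts and L\'evy bridges \cite{Lehec,MY}.

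The conditional mean of $\mathsf c(\,\cdot\,;\beta,\gamma)$ is smallest when $(\beta,\gamma)$ is the conditional mean of the first argument. So \eqref{girs} yields, for every elementary sequence,
\begin{equation}\label{proj}
H(\P^*_N|\Q^{\rm J}_N)\le H(\P^*_N|\tilde\P_N).
\end{equation}

\textit{Step 3: conclusion.} Take $\tilde\P_N$ from Lemma \ref{lem:approx} and set $F_N=\ln(\d\tilde\P_N/\d\P^0)$. For every $p$ we have $\sup_N\E^{\P^0}e^{p|F_N|}<\infty$. Apply the entropy inequality to $p|F_N|\mathbf 1_{|F_N|>R}$ and let $R$, then $p$, tend to infinity. This shows that $F_N$ is uniformly integrable under $\P^*_N$ and under $\P$. By Step 1,
\[
H(\P^*_N|\tilde\P_N)=H(\P^*_N|\P^0)-\E^{\P^*_N}F_N\le H(\P|\P^0)-\E^\P F_N+o(1)=H(\P|\tilde\P_N)+o(1).
\]
As $\eta$ is arbitrary, \eqref{proj} gives $H(\P^*_N|\Q^{\rm J}_N)\to0$. Together with Step 1, this proves the theorem.
\end{proof}

\begin{remark}
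The reference need not have the right jump rate or jump law. Any $\lambda^0>0$ and any nondegenerate Gaussian $\nu^0$ work for all Merton processes with volatility $\sigma$ and nondegenerate Gaussian jumps.
\end{remark}

\section{The Brownian scheme on arbitrary grids}\label{sec:any}

\subsection{Rescaling of one interval}

By a linear change of variables, we assume in all remaining proofs that the Brownian reference has identity volatility. On $[t_i,t_{i+1}]$ set
\[
u=N^2(t-t_i)\in[0,N],\qquad Y_u=N(X_t-X_{t_i}).
\]
Under the reference, $Y$ has the Wiener law $\W$. The generated increment is $Y_N/N$. With $s=(1-u/N)^{-1/2}$, $\zeta=y/\sqrt u$ and $w=s(y-u\xi)/\sqrt u$, define
\begin{align}
k(u,y,\xi)&=\frac{g_{N-u}(N\xi-y)}{g_N(N\xi)}=s^de^{s^2\left(y\cdot\xi-u|\xi|^2/2-|y|^2/(2N)\right)}=s^de^{(|\zeta|^2-|w|^2)/2},\label{ker}\\
\nabla_y\ln k&=s^2\Big(\xi-\frac yN\Big)=\frac yu-\frac{sw}{\sqrt u}.\label{grad}
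\end{align}
For a target $\rho$, put $\Phi=\int k\,\d\rho$ and $m^\rho=\nabla_y\ln\Phi$. The exact bridge $\B^\rho$ is the mixture of Brownian bridges with $Y_N/N\sim\rho$. Its drift is $m^\rho_u=m^\rho(u,Y_u)$.

Write the subgrid as $0=u_0<\dots<u_K=N$, and let $\fl u$ be the last grid point not exceeding $u$. Under the Euler law $\Q^\rho$,
\[
\d Y_u=m^\rho_{\fl u}\,\d u+\d B_u
\]
for a Brownian motion $B$. Let $\Eu(\rho)$ be the law of $Y_N/N$ under $\Q^\rho$. By \eqref{ker} and \eqref{grad}, translating $\rho$ translates $\Eu(\rho)$ by the same vector.

Let $\Lambda(\beta,\nu)$ be the law of $\eps\beta+\sqrt\eps\,G+J$, where $J$ is an independent compound Poisson variable with L\'evy measure $\eps\nu$. For $\rho=\Lambda(0,\nu)$, the exact bridge is the stochastic localization process \cite{Mon}: $Y_u=uJ+B_u$, with drift $m_u=\E[J|\F_u]$. Here $(\F_u)$ is the filtration of $Y$. If $\tau$ is a grid-valued stopping time and the steps up to a grid point $U\ge\tau$ are at most $h$, orthogonality of martingale increments gives the standard bound (compare \cite{RP})
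\begin{equation}\label{mart}
\E\Big[\int_\tau^U|m_u-m_{\fl u}|^2\d u\,\Big|\,\F_\tau\Big]\le h\,\Var(J|\F_\tau).
\end{equation}

\subsection{Loss of the jumps}

The lower bound uses only the following property of the data, proved in Appendix \ref{app:data}. Its form is invariant under invertible linear maps.

\begin{lemma}\label{lem:dens}
Under Assumptions \ref{A2} and \ref{A3}, for large $N$, every $i$ and Lebesgue-almost every past, $\rho=\rho_i$ has a density such that
\begin{equation}\label{dens}
\rho(\xi)\le C\big(g_{C\eps}(\xi)+\eps e^{-c|\xi|}\big),\qquad\rho(\xi)\ge c\eps\ \text{ for }|\xi|\le c.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:loss}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, and let the Brownian reference have any fixed invertible volatility. For every $r>0$ there are constants $A,C$ with the following property. If the subgrid has at most $n$ points in each layer $(t_i,t_i+A\ln N/N^2]$, then
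\[
\Q^{\rm B}_N\Big(\max_i|X_{t_{i+1}}-X_{t_i}|>r\Big)\le C\sqrt{\frac n{\ln N}}+\frac CN .
\]
In particular, the largest generated increment tends to zero in probability if $K_N=o(\ln N)$, or if the subgrid is uniform and $K_N=o(N)$.
\end{theorem}

\begin{proof}
We may take $r$ small and $N$ large. The generated past has a density, so by a union bound it suffices to show that \eqref{dens} implies
\begin{equation}\label{goal}
\Q^\rho(|Y_N|>rN)\le C\eps\sqrt{n/L}+C\eps^2 .
\end{equation}
Put $U=AL$ and $r_0=1/(rA)$, where $A$ is fixed in Step 4. There are at most $n$ grid points in $(0,U]$. In Steps 1--3, constants may depend on $r$ and $A$.

\textit{Step 1: a majorant of the drift.} Consider the box $\{u\le U,\ |y|\le rU/4\}$. On it, $k\to1$ uniformly for $|\xi|\le\eps^{1/4}$, and $k\le C\eps^{-1/4}$ for $|\xi|\le r_0$. Since $\int|\xi|\,\d\rho\le C\sqrt\eps$, we get $\Phi\ge1/2$ and, by \eqref{grad},
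\begin{equation}\label{maj}
|m^\rho|\le C\eps^{1/4}+S,\qquad S(u,y)=4\int_{|\xi|>r_0}|\xi|\,k(u,y,\xi)\,\rho(\d\xi).
\end{equation}
Note that $S(0,0)\le C\eps$. Partition $\R^d$ into finitely many cones, say $I$, such that $e_j\cdot\xi\ge\frac34|\xi|$ on the $j$th cone for some unit vector $e_j$. Write $S=\sum_jS^j$ accordingly, omitting zero terms. Under $\W$, each $S^j_u=S^j(u,Y_u)$ is a positive martingale with $\d S^j=S^jv_j\cdot\d Y$. By \eqref{grad}, $|v_j|\ge r_0/2$ in the box.

\textit{Step 2: a supermartingale.} Set $p=48/r_0$ and $\delta=\min(r/16,r_0/96)$. Let $\tau$ be the first grid point at which $S\ge\delta$, and $\tau'\le U$ the exit time of the box. For $u\in(u_l,u_{l+1}]$ put
\[
\bar S_u=\max\big(\eps^{1/5},S_{u_0},\dots,S_{u_l}\big),\qquad\chi_u=p\bar S_u .
\]
Up to $\tau\wedge\tau'$ we have $\chi\le1/2$, and the frozen drift $\beta$ satisfies $|\beta|\le2\bar S\le2\delta$ by \eqref{maj}. Let $D$ be the density process of $\Q^\rho$ with respect to $\W$. Correcting for the running maximum in the manner of Az\'ema and Yor \cite{AY}, define
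\[
V_u=D_u^2\,e^{-pF(\bar S_u)}\sum_j(S^j_u)^{1-\chi_u},\qquad F(x)=\int_0^x\Big(I+\ln\frac1y\Big)\d y .
\]
Between grid points, the relative $\W$-drift of the $j$th term is
\[
|\beta|^2+2(1-\chi)\beta\cdot v_j-\tfrac12\chi(1-\chi)|v_j|^2\le3|\beta||v_j|-\tfrac14\chi|v_j|^2\le\bar S|v_j|\Big(6-\frac{pr_0}8\Big)=0 .
\]
Suppose that $\bar S$ increases at a grid point, from $x$ to $x'=S<\delta$. With $q_j=S^j/S$ and $\chi\le1/2$,
\[
\partial_\chi\ln\sum_j(S^j)^{1-\chi}=\ln\frac1{x'}+\frac{\sum_jq_j^{1-\chi}\ln(1/q_j)}{\sum_jq_j^{1-\chi}}\le\ln\frac1{x'}+I .
\]
The logarithm of the sum thus increases by at most $p(F(x')-F(x))$, and $V$ does not increase.

Hence $V$, stopped at $\tau\wedge\tau'$, is a nonnegative $\W$-supermartingale. It starts below $I(C\eps)^{1-p\eps^{1/5}}\le C\eps$, and $V_\tau\ge cD_\tau^2$ on $\{\tau\le\tau'\}$. Therefore
\begin{equation}\label{second}
\E^\W[D_\tau^2;\tau\le\tau']\le C\eps .
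\end{equation}

\textit{Step 3: the level $\delta$ is rarely reached at a grid point.} On $\{|\xi|>r_0\}$, the measure $|\xi|\rho(\d\xi)$ has mass at most $C\eps$ and density at most $C\eps|\xi|^{-d}$. Fix $0<u\le U$ and use the last expression in \eqref{ker}. The region $|w|\ge|\zeta|/2$ contributes at most $C\eps e^{3|\zeta|^2/8}$ to $S$. On its complement, $|\xi|\ge|\zeta|/(2\sqrt u)$. Since $\int s^de^{-|w|^2/2}\d\xi=(2\pi/u)^{d/2}$, and $S\le C\eps$ when $|\zeta|\le1$, we obtain
\[
S(u,y)\le C\eps\,e^{|\zeta|^2/2}(1+|\zeta|)^{-d}.
\]
Let $\zeta_0$ be the smallest radius at which the right side equals $\delta$. Then $\zeta_0^2\ge L$, and
\[
\W(S_u\ge\delta)\le C\zeta_0^{d-2}e^{-\zeta_0^2/2}\le C\eps/L .
\]
So $\W(\tau\le U)\le C\eps n/L$. By \eqref{second} and the Cauchy--Schwarz inequality,
\begin{equation}\label{alarm}
\Q^\rho(\tau\le\tau')=\E^\W[D_\tau;\tau\le\tau']\le C\eps\sqrt{n/L}.
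\end{equation}

\textit{Step 4: no jump is created after time $U$.} Let $u_*$ be the first grid point larger than $U$. Write $h_l=u_{l+1}-u_l$ and $\Delta B_l=B_{u_{l+1}}-B_{u_l}$. Since $\sum_{u_l\ge u_*}h_l/u_{l+1}^2\le1/U$, the inequalities
\[
\max_{u\le U}|B_u|<\frac{rU}8,\qquad|B_{u_*}|\le\frac{ru_*}8,\qquad\max_j\Big|\sum_{u_*\le u_l<u_j}\frac{\Delta B_l}{u_{l+1}}\Big|\le\frac r4
\]
hold outside an event of probability $Ce^{-cr^2U}$. This is at most $C\eps^2$ for large $A$. Suppose that they hold and that $\tau>\tau'$. The frozen drifts computed up to $\tau'$ are at most $r/8$, so $\tau'=U$ and $|Y_{u_*}|\le ru_*/4$.

The ratios $x_l=Y_{u_l}/u_l$ satisfy
\begin{equation}\label{ratio}
x_{l+1}=x_l+\frac{h_l}{u_{l+1}}(m^\rho_{u_l}-x_l)+\frac{\Delta B_l}{u_{l+1}} .
\end{equation}
Let $u\ge U$ and $|y|\le ru$, and let $\langle\cdot\rangle$ denote the mean under $k\rho/\Phi$. By Jensen's inequality and the lower bound in \eqref{dens}, applied on the ball $|w|\le1$,
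\[
e^{\langle|w|^2\rangle/2}\le\langle e^{|w|^2/2}\rangle=\Big(\int e^{-|w|^2/2}\d\rho\Big)^{-1}\le CN(s\sqrt u)^d .
\]
So $\langle|w|^2\rangle\le CLs$. By \eqref{grad}, $|m^\rho-y/u|\le Cs^{3/2}\sqrt{L/u}$, with $C$ independent of $A$.

We sum these bounds in \eqref{ratio}. For $u_l\le N/2$, use $h_l/(u_{l+1}\sqrt{u_l})\le2(u_l^{-1/2}-u_{l+1}^{-1/2})$. For $u_l>N/2$, use $\sum h_ls(u_l)^{3/2}\le\int_0^Ns^{3/2}\d u=4N$. As long as $|x_l|\le r$, the drift terms thus add up to at most $C/\sqrt A+C\sqrt{L/N}$, which is less than $r/4$ for large $A$. By induction $|x_K|\le3r/4$. With \eqref{alarm}, this proves \eqref{goal}.

Finally, $n\le K_N$ always, and $n\le AK_NL/N$ on a uniform subgrid.
\end{proof}

\subsection{Sharpness of the logarithm}

\begin{proposition}\label{prop:sharp}
Let $\P$ be the law of a L\'evy process satisfying Assumptions \ref{A1} and \ref{A2}, and let $K_N/\ln N\to\infty$. There are subgrids with $K_N$ steps, and couplings of $X\sim\P$ with $X'\sim\Q^{\rm B}_N$, such that $\max_i|X_{t_i}-X'_{t_i}|\to0$ in probability.
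\end{proposition}

\begin{proof}
By translation, assume $\rho_i=\Lambda(0,\nu)$. Choose $U$ with $L\ll U\ll K_N\wedge N$. Take $K_N-1$ equal steps on $[0,U]$ and a single step on $[U,N]$. Since $\E|J|^2=O(\eps)$, the exact law on $[0,U]$ has entropy $o(\eps)$ relative to the Euler law, by \eqref{mart}. At a total cost $o(1)$ in total variation, we may therefore use $Y_U=UJ+B_U$ in all $N$ intervals. The generated increment then differs from the true one, $J+B_N/N$, by at most $|m_U-J|$.

Choose $r_N\to0$ with $r_N^2U/L\to\infty$, and let $\hat J=(Y_U/U)\mathbf 1_{|Y_U|>2r_NU}$. On the event $|B_U|\le r_NU$, whose complement has probability $o(\eps^2)$, we have $|\hat J-J|\le3r_N\mathbf 1_{J\ne0}$. Hence $\E|m_U-J|\le2\E|\hat J-J|=o(\eps)$. Summing over the intervals concludes the proof.
\end{proof}

\section{The Brownian scheme on uniform grids}\label{sec:unif}

\subsection{The thinning function}

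Let $\pi(\ell)=e^\ell/(1+e^\ell)$. For $a>0$, consider the Markov chain on $\R$
\begin{equation}\label{chain}
\ell_{n+1}=\ell_n+a\big(\pi(\ell_n)-\tfrac12\big)+\sqrt a\,G_{n+1},
\end{equation}
with transition operator $T$. It will describe the log-odds of a jump along the Euler scheme. Let $q(\ell)$ be the probability that the chain started at $\ell$ tends to $+\infty$.

\begin{proposition}\label{prop:theta}
The limit $\theta(a)=\lim_{\ell\to-\infty}e^{-\ell}q(\ell)$ exists, $0<\theta(a)<1$, and $a\theta(a)\to2$ as $a\to\infty$. Moreover $T^n\pi\le2\pi$, and $T^n\pi\to q$ and $T^n(\pi(1-\pi))\to0$ locally uniformly.
\end{proposition}

\begin{proof}
Outside $[-1,1]$ the drift points outwards and is bounded away from zero. The probability of tending to $+\infty$ or to $-\infty$ is therefore bounded below uniformly in the starting point, so it equals one. This gives the last two limits. They are locally uniform because the functions involved are equi-Lipschitz. By monotone coupling $q$ is nondecreasing, and $q(-\ell)=1-q(\ell)$.

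\textit{Step 1: the less likely outcome loses mass.} Let $\ell>0$, $f=\tanh(\ell/2)$ and $Z\sim\mathcal N(af/4,a/4)$. The addition formula for $\tanh$ gives
\[
2(T\pi-\pi)(\ell)=(1-f^2)\,\E\frac{\tanh Z}{1+f\tanh Z}.
\]
The density of $Z$ is $e^{fz}$ times an even function. The joint contribution of $\pm z$, for $z>0$, therefore has the sign of $\tanh(fz)-f\tanh z$, which is positive by concavity. So the odd function $\pi-T\pi$ is positive on $(-\infty,0)$.

Let $p$ be the transition density. For $\ell,y<0$ we have $p(\ell,-y)\le e^{-2\ell y/a}p(\ell,y)$. If $\varphi$ is bounded, odd and nonnegative on $(-\infty,0)$, then $T\varphi$ is odd and
\begin{equation}\label{refl}
T\varphi(\ell)\ge\int_{-\infty}^0p(\ell,y)\big(1-e^{-2\ell y/a}\big)\varphi(y)\,\d y\ge0,\qquad\ell<0 .
\end{equation}
By iteration, $q\le T^n\pi<\pi$ on $(-\infty,0)$ for $n\ge1$. In particular $T^n\pi\le2\pi$ and $q(\ell)\le1\wedge e^\ell$ on $\R$.

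\textit{Step 2: a renewal equation.} Put $T_0q(\ell)=\E q(\ell-a/2+\sqrt aG)$ and $v(\ell)=e^{-\ell}q(\ell)$. Since $q=Tq$,
\[
v(\ell)-\E v(\ell+a/2+\sqrt aG)=\psi(\ell):=e^{-\ell}(Tq-T_0q)(\ell).
\]
The function $\psi$ is continuous, and $0<\psi\le1\wedge e^{-\ell}$, because $q$ is monotone and not constant. For $\ell\le-1$, Gaussian integration by parts and the bound $q(y)\le e^{y/4}$ give
\begin{equation}\label{psi}
\psi(\ell)=e^{-\ell}\int_0^{\pi(\ell)}\sqrt a\,\E\big[G\,q\big(\ell+a(x-\tfrac12)+\sqrt aG\big)\big]\d x\le(a+\sqrt a)\,e^{-a/40}e^{\ell/4}.
\end{equation}
As $v$ is bounded and vanishes at $+\infty$, we have $v(\ell)=\sum_{n\ge0}\E\psi(\ell+\Sigma_n)$, where $\Sigma$ is the random walk with steps $\mathcal N(a/2,a)$. The key renewal theorem on the line \cite[Section XI.9]{Feller} states that, for a nonarithmetic walk with positive mean and a directly Riemann integrable $\psi$, this sum tends to $\int\psi$ divided by the mean as $\ell\to-\infty$. Hence
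\[
\theta(a)=\frac2a\int_\R\psi(\ell)\,\d\ell>0 .
\]
Let $a\to\infty$. From $q\le2\pi$ we get $T_0q\to0$ on $\R$ and $q=Tq\to0$ on $(-\infty,0)$, hence $q\to1$ on $(0,\infty)$. So $\psi\to e^{-\ell}\mathbf 1_{\ell>0}$ almost everywhere. By \eqref{psi} and dominated convergence, $\int\psi\to1$.

\textit{Step 3: the loss is strict.} Let $\hat v(\ell)=e^{-\ell}(\pi-q)(\ell)$. It is continuous and positive on $(-\infty,0)$, and tends to $1-\theta(a)$ at $-\infty$. On that half-line $\pi-q\ge T(\pi-q)$. Using \eqref{refl} and an exponential change of measure,
\[
\hat v(\ell)\ge\E\big[(1-e^{-2\ell\ell'/a})\,\hat v(\ell');\,\ell'\le\ell/2\big],\qquad\ell'=\ell+a\pi(\ell)+a/2+\sqrt aG .
\]
Thus $\hat v$ is superharmonic for a chain that is killed at $\ell$ with probability at most $Ce^{-c\ell^2}$. The drift of this chain is at least $a/2$, so its expected number of visits to a unit interval is uniformly bounded. For large $A$, from any $\ell<-A$, it therefore survives until it enters $[-A,-A/2]$ with probability at least $1/2$. Hence $1-\theta(a)\ge\frac12\min_{[-A,-A/2]}\hat v>0$.
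\end{proof}

\subsection{The limit of the scheme}

Set $\theta(0)=1$ and, for $\kappa\in(0,\infty]$, $\theta_\kappa(z)=\theta(|\sigma^{-1}z|^2/\kappa)$. Under Assumption \ref{A2}, define $\P^\kappa$ by
\[
\frac{\d\P^\kappa}{\d\P}=\exp\Big(\int_0^1\!\!\int(1-\theta_\kappa)\lambda_t\,\d\nu^0\,\d t\Big)\prod_{t:\,\Delta X_t\ne0}\theta_\kappa(\Delta X_t)\le e^M .
\]
Its characteristics are $(b,\theta_\kappa\lambda)$, and $\P^\infty=\P$.

\begin{theorem}\label{thm:thin}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, that the subgrids are uniform, and that $K_N/N\to\kappa\in(0,\infty]$. Then
\[
\TV\big([\Q^{\rm B}_N]_N,[\P^\kappa]_N\big)\longrightarrow0 .
\]
\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions \ref{A1}--\ref{A3}, on uniform subgrids, $\TV([\Q^{\rm B}_N]_N,[\P]_N)\to0$ if and only if $K_N/N\to\infty$.
\end{corollary}

\begin{remark}
The function $\theta$ depends neither on the dimension nor on the data. Since $a\theta(a)$ is bounded,
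\[
\int|\sigma^{-1}z|^2\theta_\kappa\lambda_t\,\d\nu^0\le C\kappa\int\lambda_t\,\d\nu^0
\]
with an absolute constant $C$. The grid thus caps the rate at which the generated jumps produce quadratic variation, however large the jumps of the data are.
\end{remark}

The rescaled step is $h_N=N/K_N$, which tends to $h=1/\kappa$. Put $\bar h=\sup_Nh_N$ and $\bar\nu=M\nu^0$. The theorem rests on the following estimate for one interval, proved in Section \ref{sec:one}.

\begin{proposition}\label{prop:one}
For every $\eta>0$ there is a constant $C_\eta$ with the following property. Let $\beta\in\R^d$ and let $\nu\le\bar\nu$ be a nonzero measure. For $N$ large enough, depending on $\eta$ and $\nu$, and for every $\rho$ with a first moment,
\[
\Hel^2\big(\Eu(\rho),\Lambda(\beta,\theta_\kappa\nu)\big)\le\eta\eps+C_\eta H\big(\rho\,|\,\Lambda(\beta,\nu)\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:thin}]
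Fix $\eta,\eta'>0$ and take $\tilde\P_N$ from Lemma \ref{lem:approx}, with accuracy $\eta'$. Let $\tilde\P^\kappa_N$ have characteristics $(\beta_i,\theta_\kappa\gamma_i)$. By \eqref{girs}, $H(\P^\kappa|\tilde\P^\kappa_N)\le e^MH(\P|\tilde\P_N)$. The pairs $(\beta_i,\gamma_i)$ range over a finite set, so for large $N$
\[
\mathcal D_N:=\sum_i\Hel^2\big(\Eu(\rho_i),\Lambda(\beta_i,\theta_\kappa\gamma_i\nu^0)\big)\le\eta+C_\eta\sum_iH\big(\rho_i\,|\,\Lambda(\beta_i,\gamma_i\nu^0)\big).
\]
By the chain rule, the last sum has $\P$-mean $H([\P]_N|[\tilde\P_N]_N)\le H(\P|\tilde\P_N)$. Hence $\limsup\P^\kappa(\mathcal D_N>2\eta)\le e^MC_\eta\eta'/\eta$. Apply Lemma \ref{lem:hel}(ii) with $P=[\tilde\P^\kappa_N]_N$ to get
\[
\limsup_N\TV\big([\Q^{\rm B}_N]_N,[\P^\kappa]_N\big)\le2\sqrt{2\eta}+e^MC_\eta\eta'/\eta+2\sqrt{e^M\eta'}.
\]
Let $\eta'\to0$, then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
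Sufficiency is the case $\kappa=\infty$. Otherwise $K_N/N\to\kappa<\infty$ along a subsequence. By Assumption \ref{A3}, $X$ jumps with positive probability under $\P$. If $\kappa=0$, Theorem \ref{thm:loss} excludes convergence. If $\kappa>0$, then $\P^\kappa\ne\P$ because $\theta<1$. By Step 1 of the proof of Theorem \ref{thm:jump}, $\TV([\P^\kappa]_N,[\P]_N)\to\TV(\P^\kappa,\P)>0$, so Theorem \ref{thm:thin} excludes convergence.
\end{proof}

\subsection{Proof of the estimate for one interval}\label{sec:one}

We show that the discretization matters only during a bounded number of steps, which begin when the odds of a jump reach a small fixed level. By then the size of the potential jump is already determined, and the scheme reduces to the chain \eqref{chain}.

\begin{proof}[Proof of Proposition \ref{prop:one}]
By translation, take $\beta=0$. Let $\B$ be the exact bridge to $\Lambda(0,\nu)$, with expectation $\E$ and drift $m$. We extend $Y_u=uJ+B_u$ and the grid to all $u\ge0$. It suffices to prove the bound with a fixed multiple of $\eta$.

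We will choose parameters $\omega,n,A_1,A_2$ in this order, depending only on $\eta$, $\bar\nu$ and the sequence $(h_N)$. Terms $o(\eps)$ may depend on them and on $\nu$, but not on $\rho$. In Steps 1--4 we assume $h>0$.

\textit{Step 1: the posterior law.} Let $E$ be the event that the Poisson sum $J$ has at least one term. Put
\[
\nu_\eps=\sum_{j\ge1}\frac{\eps^{j-1}}{j!}\nu^{*j},\qquad S_u=\eps\int e^{z\cdot Y_u-u|z|^2/2}\nu_\eps(\d z),\qquad\pi_u=\frac{S_u}{1+S_u}=\B(E|\F_u).
\]
The law of $J$ given $\F_u$ is $\Pi_u=(1-\pi_u)\delta_0+\pi_u\Pi^+_u$, where $\Pi^+_u$ is proportional to $e^{z\cdot Y_u-u|z|^2/2}\nu_\eps(\d z)$. For $\omega\in(0,1)$ let $\tau=\inf\{u:S_u=\omega\}$. For bounded $\F_\tau$-measurable $f$,
\begin{equation}\label{bayes}
\E[f;\tau<\infty]=(1+1/\omega)\,\E[f;E,\tau<\infty].
\end{equation}
We claim that, conditionally on $E$,
\begin{equation}\label{conc}
\frac{\tau+|Y_\tau|}L\ \text{ is bounded in probability},\qquad\int|z-J|^2\,\Pi^+_\tau(\d z)\to0\ \text{ in probability}.
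\end{equation}
In particular $\B(\tau<\infty|E)\to1$.

The law of $J$ given $E$ converges in total variation to $\nu/\|\nu\|$, so we may prove the claim with $J\sim\nu/\|\nu\|$. The density process of $Y$ with respect to $\W$ is then proportional to $\Gamma_u=\int e^{z\cdot Y_u-u|z|^2/2}\nu(\d z)$. Therefore
\[
\Gamma_u^{-1}\int(1+|z|^2)e^{z\cdot Y_u-u|z|^2/2}(\nu_\eps-\nu)(\d z)
\]
is a nonnegative martingale with mean $O(\eps)$. Its supremum tends to zero in probability, so we may replace $\nu_\eps$ by $\nu$ in $S$ and $\Pi^+$. Since $\Gamma$ is continuous, $\tau\to\infty$. Restricting the integral to small balls around $J$ gives $\liminf u^{-1}\ln\Gamma_u\ge|J|^2/2>0$ almost surely. With $Y_u/u\to J$, this proves the first part of \eqref{conc}. The second follows from the almost sure convergence of $\E[J|\F_u]$ and $\E[|J|^2|\F_u]$ to $J$ and $|J|^2$ under this fixed prior.

\textit{Step 2: the Euler error while the odds are small.} Let $\tau_1$ be the first grid point with $\tau_1\ge\tau$, and $t=\tau_1-\tau\in[0,\bar h]$. The event $\{u<\tau_1\}=\{\fl u<\tau\}$ belongs to $\F_{\fl u}$, so
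\[
\E\int_0^{\tau_1}|m_u-m_{\fl u}|^2\d u\le\E\int_0^{\tau_1}|m_u|^2\d u\le\E\int_0^\tau|m_u|^2\d u+\bar h\,\E[|m_{\tau_1}|^2;\tau<\infty].
\]
By It\^o's formula, $\d\pi_u=(1-\pi_u)m_u\cdot(\d Y_u-m_u\d u)$. Up to $\tau$, this martingale is bounded by $\omega/(1+\omega)$. The first term is therefore at most $2\omega\pi_0\le2\omega M\eps$.

For the second term, $|m_{\tau_1}|^2\le\pi_{\tau_1}\E[|J|^2|\F_{\tau_1}]$. Write $Y_{\tau_1}-Y_\tau=tJ+\sqrt tG$, with $G$ independent of $(J,\F_\tau)$. Maximizing the likelihood of this increment over $z$ gives $S_{\tau_1}\le\omega e^{\bar h|J|^2+|G|^2}$. So the second term is at most
\[
\bar h\eps\int|z|^2\,\E\big[1\wedge\omega e^{\bar h|z|^2+|G|^2}\big]\bar\nu(\d z)+O(\eps^2).
\]
By dominated convergence, for all small $\omega$,
\begin{equation}\label{before}
\E\int_0^{\tau_1}|m_u-m_{\fl u}|^2\d u\le\eta\eps+o(\eps).
\end{equation}

\textit{Step 3: reduction to the chain \eqref{chain}.} Let $\tau_2=\tau_1+nh_N$. Let $\hat\B$, with expectation $\hat\E$, be the law with drift $m_{\fl u}$ on the window $[\tau_1,\tau_2)$ and drift $m_u$ elsewhere. Its density $R$ with respect to $\B$ equals $1$ if $\tau=\infty$, and otherwise
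\[
R=\frac{1+S_{\tau_1}}{1+S_{\tau_2}}\exp\Big(\int_{\tau_1}^{\tau_2}m_{\fl u}\cdot\d Y_u-\frac12\int_{\tau_1}^{\tau_2}|m_{\fl u}|^2\d u\Big).
\]
On $\{\tau<\infty\}$, let $f_1,\dots,f_4$ be the $\hat\B$-conditional means, given $\F_\tau$, of
\[
\pi_{\tau_2},\qquad1\wedge h_N\Var(\Pi_{\tau_2}),\qquad1\wedge(R/A_1),\qquad\|\Pi^+_{\tau_2}-\Pi^+_\tau\| .
\]
They are bounded functions of $(\Pi^+_\tau,t,h_N)$. We check that they are continuous at each point $(\delta_z,t,h)$, for the quadratic Wasserstein distance in the first argument.

Write the increments of $Y$ over $[\tau,\tau_1]$ and the next $n$ steps as $\sqrt tG_0,\sqrt{h_N}G_1,\dots,\sqrt{h_N}G_n$. At the grid points of the window, the posterior is obtained from $\Pi_\tau$ by a likelihood factor that is continuous in $(z,t,h_N)$ and bounded by $\exp(\sum_j|G_j|^2/2)$. For fixed $(G_j)$, the four variables and the density of $(G_j)$ under $\hat\B$ are therefore continuous at $(\delta_z,t,h)$. Scheff\'e's lemma gives the continuity of the $f_j$.

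Let $f^z_j(t)$ be the value of $f_j$ at $(\delta_z,t,h)$. By \eqref{conc} and the compactness of $[0,\bar h]$,
\begin{equation}\label{local}
\E\big[|f_j-f_j^J(t)|;E,\tau<\infty\big]=o(\eps).
\end{equation}
If $\Pi^+_\tau=\delta_z$ with $z\ne0$, then $m=\pi_uz$, and in the window $\ln S$ follows the chain \eqref{chain} with $a=h|z|^2$. Conditioning on $E$ for the exact step from $\tau$ to $\tau_1$, we find
\[
(1+1/\omega)f_1^z(t)=\E\Big[\frac{T^n\pi}\pi\big(\ln\omega+t|z|^2/2+\sqrt t\,|z|\,G\big)\Big]\in[0,2].
\]
By Proposition \ref{prop:theta}, this tends to $\theta_\kappa(z)$ uniformly in $t$ when $n\to\infty$ and then $\omega\to0$. The same proposition gives $\sup_tf^z_2(t)\to0$ as $n\to\infty$. Dini's theorem gives $\sup_tf^z_3(t)\to0$ as $A_1\to\infty$. Finally $f^z_4=0$.

By dominated convergence we can choose $\omega$, then $n$, then $A_1>1$, such that \eqref{before} holds and
\begin{equation}\label{choice}
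\int\sup_t\big|(1+1/\omega)f^z_1(t)-\theta_\kappa(z)\big|\,\bar\nu(\d z)\le\eta,\qquad(1+1/\omega)\int\sup_t(f^z_2+f^z_3)(t)\,\bar\nu(\d z)\le\eta .
\end{equation}
With \eqref{bayes} and \eqref{local}, this gives
\begin{equation}\label{after}
\E[f_2;\tau<\infty]+\hat\B(R>A_1)\le\eta\eps+o(\eps),\qquad\E[f_4;\tau<\infty]=o(\eps).
\end{equation}
The same argument with larger $A_1$ shows that $R$ is bounded in probability under $\hat\B(\cdot|\tau<\infty)$.

\textit{Step 4: the terminal law under $\hat\B$.} The laws $\B$ and $\hat\B$ agree on $\{\tau=\infty\}$, and $\B(\tau<\infty)=O(\eps)$. Under both, given $\F_{\tau_2}$ and on $\{\tau_2<N\}$, the variable $Y_N$ has law
\[
\int\mathcal N\big(Y_{\tau_2}+(N-\tau_2)z,\,(N-\tau_2)I_d\big)\,\Pi_{\tau_2}(\d z).
\]
Given $\tau<\infty$, the variables $(\tau_2+|Y_{\tau_2}|)/L$ and $\int|z|\,\d\Pi_{\tau_2}$ are bounded in probability. This holds under $\B$ by \eqref{bayes} and \eqref{conc}, and then under $\hat\B$ by the bound on $R$. As $L\ll\sqrt N$, the conditional law of $Y_N/N$ is within $o(1)$ of $\Pi_{\tau_2}*g_\eps$ in total variation, in probability.

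Up to $o(\eps)$, the difference between the laws of $Y_N/N$ under $\hat\B$ and $\B$ is thus $\Theta*g_\eps$, where
\[
\Theta=\hat\E[\Pi_{\tau_2};\tau<\infty]-\E[\Pi_\tau;\tau<\infty].
\]
Here we used that $\Pi$ is a $\B$-martingale. By \eqref{after} and \eqref{bayes}, the restriction of $\Theta$ to $\R^d\setminus\{0\}$ is, up to $o(\eps)$,
\[
\E[(f_1-\pi_\tau)\Pi^+_\tau;\tau<\infty]=\E\big[\big((1+1/\omega)f_1-1\big)\delta_J;E,\tau<\infty\big].
\]
By \eqref{local} and \eqref{choice}, this measure is within $\eta\eps+o(\eps)$ of $\eps(\theta_\kappa-1)\nu$. Since $\Theta$ has total mass zero, it is within $2\eta\eps+o(\eps)$ of $\Theta'=\eps\int(\theta_\kappa(z)-1)(\delta_z-\delta_0)\nu(\d z)$. Finally, $\Lambda(0,\theta_\kappa\nu)-\Lambda(0,\nu)=\Theta'*g_\eps+O(\eps^2)$. Therefore
\begin{equation}\label{terminal}
\big\|\hat\B(Y_N/N\in\cdot)-\Lambda(0,\theta_\kappa\nu)\big\|\le2\eta\eps+o(\eps).
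\end{equation}

\textit{Step 5: dependence of the drift on the target.} Put $\mathcal H=H(\rho|\Lambda(0,\nu))=H(\B^\rho|\B)$ and $I_2=\sum_{l<K}h_N|m^\rho_{u_l}-m_{u_l}|^2$. We show that for every $A_2>0$,
\begin{equation}\label{stab}
\E[1\wedge I_2]\le C\eps/A_2+C(A_2)\mathcal H,
\end{equation}
with constants independent of $\nu$ and $\rho$.

Let $p^\rho_l$ and $p_l$ be the laws of $(Y_{u_{l+1}}-Y_{u_l})/\sqrt{h_N}$ given $\F_{u_l}$, under $\B^\rho$ and $\B$. Both processes are mixtures of Brownian bridges, so by \eqref{grad} the means of these laws are exactly $\sqrt{h_N}\,m^\rho_{u_l}$ and $\sqrt{h_N}\,m_{u_l}$. By the chain rule, $\sum_l\E^{\B^\rho}H(p^\rho_l|p_l)=\mathcal H$.

For small $c$, the $\B$-martingale $V_u=\int(e^{c|z|}-1)\Pi_u(\d z)$ has mean at most $C\eps$. Hence $\B(\sup V>A_2)\le C\eps/A_2$. On $\{V_{u_l}\le A_2\}$, the law $p_l$ has a bounded exponential moment, so its centered log-Laplace transform is at most $C(A_2)|x|^2$ for $|x|\le c'$. The entropy inequality, applied to linear functions, then gives
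\[
1\wedge h_N|m^\rho_{u_l}-m_{u_l}|^2\le C(A_2)H(p^\rho_l|p_l).
\]
Thus $F=1\wedge\sum_l\mathbf 1_{V_{u_l}\le A_2}h_N|m^\rho_{u_l}-m_{u_l}|^2$ satisfies $\E^{\B^\rho}F\le C(A_2)\mathcal H$. As $0\le F\le1$, we have $\E F\le2\E^{\B^\rho}F+2\Hel^2(\B^\rho,\B)$. This proves \eqref{stab}.

\textit{Step 6: conclusion.} Let $\hat m$ be the drift of $\hat\B$ and $I_1=\int_0^N|\hat m_u-m_{\fl u}|^2\d u$. The integrand vanishes on the window. Use \eqref{before} before the window, and \eqref{mart} with \eqref{after} after it. This gives $\hat\E[1\wedge I_1]\le2\eta\eps+o(\eps)$. If $h=0$, take $\hat\B=\B$ and $A_1=2$: the same bound follows from \eqref{mart}, and \eqref{terminal} is trivial.

In both cases, by \eqref{stab} with $A_2$ large,
\[
\hat\E[1\wedge I_2]\le\hat\B(R>A_1)+A_1\E[1\wedge I_2]\le2\eta\eps+o(\eps)+A_1C(A_2)\mathcal H .
\]
Lemma \ref{lem:hel}(i) gives $\Hel^2(\hat\B,\Q^\rho)\le8\hat\E[1\wedge I_1]+8\hat\E[1\wedge I_2]$ on $[0,N]$. Passing to the laws of $Y_N/N$ and using \eqref{terminal} completes the proof.
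\end{proof}

\section{Conclusion}

The Brownian and jump--diffusion bridges have the same law at the observation dates, but their Euler schemes behave differently on high-frequency data. With jumps, one step per date recovers the whole continuous-time law. Without jumps, order $\ln N$ steps per date are necessary on any grid. On uniform grids, even a number of steps per date proportional to $N$ leaves a bias, described by the function $\theta$.

These results have limitations. The data have finite activity and constant volatility, and the convergence statements require the reference to have that volatility. The sharpness of the logarithm is proved for L\'evy data and for convergence in law. We count steps rather than operations, and a step with jumps requires sampling the frozen jump law, which is an explicit Gaussian mixture for the estimator of \cite{DPZ}. The lower bounds concern Euler schemes on deterministic grids. They do not cover state-dependent step sizes or high-accuracy samplers such as that of \cite{CCDR}. Finally, the theorems are asymptotic and leave out estimation error, so they do not account quantitatively for the experiments of \cite{DPZ}. Stochastic volatility and the interaction with kernel estimation are the natural next questions.

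\appendix

\section{Two Hellinger inequalities}\label{app:hel}

These are versions of classical bounds by the Hellinger process \cite[Chapter V]{JS}.

\begin{lemma}\label{lem:hel}
(i) Let $P,Q$ be equivalent to Wiener measure on $[0,N]$, with drifts $\beta,\beta'$, and let $I=\int_0^N|\beta-\beta'|^2\d u$. Then $\Hel^2(P,Q)\le4\E^P[1\wedge I]$.

(ii) Let $P,Q$ be laws of a finite sequence, with conditional kernels $p_i,q_i$, and let $\mathcal D=\sum_i\Hel^2(p_i,q_i)$. Then $\TV(P,Q)\le2\sqrt x+P(\mathcal D>x)$ for every $x>0$.
\end{lemma}

\begin{proof}
(i) Let $Z$ be the density process of $Q$ with respect to $P$, stopped when the integral defining $I$ reaches $1$. Then $\mathsf d:=\E^P(\sqrt{Z_N}-1)^2\le-\E^P\ln Z_N=\frac12\E^P[1\wedge I]$. Using $2\sqrt z\le3+(\sqrt z-1)^2$,
\[
\Hel^2(P,Q)\le2-2\E^P[\sqrt{Z_N};I<1]=\mathsf d+2\E^P[\sqrt{Z_N};I\ge1]\le2\mathsf d+3P(I\ge1).
\]
(ii) Let $Q'$ use the kernel $q_i'=q_i$ if $\sum_{j\le i}\Hel^2(p_j,q_j)\le x$, and $q_i'=p_i$ otherwise. The affinity $\int\sqrt{\d P\,\d Q'}$ is the mean of $\prod_i(1-\frac12\Hel^2(p_i,q_i'))\ge1-x/2$ under the law with kernels proportional to $\sqrt{p_iq_i'}$. So $\TV(P,Q')\le\sqrt x$. As $Q$ and $Q'$ agree on $\{\mathcal D\le x\}$, we also have $\TV(Q,Q')\le Q'(\mathcal D>x)\le P(\mathcal D>x)+\sqrt x$.
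\end{proof}

\section{Two lemmas on the data law}\label{app:data}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Project $b$ on the ball of radius $R$ and $\lambda$ on $[1/R,R]$. By dominated convergence, the cost \eqref{girs} of the projected pair tends to zero as $R\to\infty$. Fix $R$ such that it is below $\eta/2$. Among pairs $(\beta,\gamma)$ obeying these bounds, the cost is continuous for convergence in $\d t\otimes\P\otimes\nu^0$-measure, since the integrand is dominated by $C(1+|b|^2+\lambda|\ln\lambda|)$.

A predictable function is a limit in measure of finite sums of terms $\mathbf 1_{(s,s']}(t)\mathbf 1_A\varphi(z)$ with $A\in\F_s$. Fix such sums for the two characteristics, projected as above, with cost below $\eta$. Round $s,s'$ up to observation dates. As $X$ has no fixed jump time, each $A$ is a limit in probability of events depending only on the $X_{t_i}$ with $t_i\le s$. These replacements give an elementary sequence whose cost has the same limit. Under Assumption \ref{A2}, use $[1/R,M]$ in place of $[1/R,R]$.
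\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dens}]
We may take $\sigma=I_d$. Let $p_t$ be the law at time $t\le1$ of a Brownian motion with an adapted drift bounded by $M$. Duhamel's formula gives $|p_t-g_t|\le M\int_0^tp_s*|\nabla g_{t-s}|\,\d s$ as measures. Since $|\nabla g_t|\le Ct^{-1/2}g_{2t}$, iteration yields
\begin{equation}\label{duh}
|p_t-g_t|\le C\sqrt t\,g_{2t}.
\end{equation}
Condition on $\F_{t_i}$. On the next interval, the density of $\P$ with respect to $\P^0$ is the product of a Brownian exponential martingale and a jump factor. If there are $j$ jumps, the jump factor is at most $e^{\lambda^0\eps}(M/\lambda^0)^j$. If there is exactly one jump and it lies near the origin, the factor is at least $c$.

Under $\P^0$ the jumps are independent of $W$. Conditionally on them, the Brownian factor gives $W$ a drift bounded by $M$, so \eqref{duh} applies to the continuous part. For some $c_0>0$ we obtain
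\[
c\eps\,\mathbf 1_{\{|\cdot|\le c_0\}}*\big(\eps^{-d/2}\mathbf 1_{\{|\cdot|\le\sqrt\eps\}}\big)\le\rho_i\le C\sum_{j\ge0}\frac{(M\eps)^j}{j!}(\nu^0)^{*j}*g_{2\eps},
\]
after averaging over $\F_{t_i}$ given the observed past. For $j\ge1$, $(\nu^0)^{*j}*g_{2\eps}\le C^je^{-c|\xi|}$, and \eqref{dens} follows. On the event of no jump, $\P$ is equivalent to $\P^0$. So $[\P]_N$ is equivalent to Lebesgue measure, and the bounds hold for Lebesgue-almost every past.
\end{proof}

\end{document}
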